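# Quadratic Discriminant Analysis in Arbitrary Dimension Using Projections onto the Training Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of $J$ Gaussian populations when nothing is assumed about the dimension $p$, the means or the covariance matrices. The Bayes risk is unattainable in this generality. We compare instead with an oracle that knows the populations up to a common rotation and has $m$ training observations per class. This oracle is at least as accurate as every rotation-invariant method with the same data, including all Gaussian random projection ensembles. We construct a version of quadratic discriminant analysis (QDA) whose projection directions are training observations. With $n$ observations per class, its error exceeds that of the oracle by at most $C(m/\sqrt n+n^{-1/6})$, simultaneously for all $m$, all $p$ and all populations. A matching lower bound shows that the minimax regret has order $\min\{1,m/\sqrt n\}$ for $m\ge n^{1/3}$. Thus the oracle can be matched uniformly if and only if $m=o(\sqrt n)$. With three or more classes, this threshold persists for well-conditioned covariance matrices. If each covariance matrix has $r$ spikes of arbitrary size, then order $r^2\log n$ additional observations suffice in every dimension. In contrast, QDA averaged over data-independent Gaussian projections can be no better than guessing on populations that the proposed classifier separates perfectly.

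## 1 Introduction

In discriminant analysis, a new observation $Z\in\mathbb R^p$ must be assigned to one of $J$ populations on the basis of $n$ labeled observations from each. For Gaussian populations the Bayes rule is quadratic. When $p$ is much larger than $n$, as in gene expression studies, this rule cannot be learned. Cai and Zhang (2021) show that the Bayes risk is unattainable for $p\gtrsim n$, even when the covariance matrices are known to be diagonal.

The usual response is to restrict the populations. Li and Shao (2015), Cai and Zhang (2021) and Wang et al. (2021) assume sparsity. Aoshima and Yata (2019a,b) treat non-sparse and strongly spiked models under conditions on the spectra and the separation of the classes.

Random projections promise a method that needs no such modeling. Deb et al. (2025) average the QDA discriminant over many random projections. They argue that the resulting classifier, RPE-QDA, responds to substantial differences of any kind between the populations. Their perfect classification theorem assumes:

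- (A1) squared norms of the means of order at most $p$;
- (A2) a spiked structure, with largest eigenvalue $O(p^\alpha)$ and all but $O(p^\xi)$ eigenvalues equal, where $\alpha,\xi<1$, together with a bound on the sum of the spikes;
- (A3) Kullback–Leibler (KL) divergences of order at least $p$.

This leaves the motivating question open. Is there one projection method that detects every difference between Gaussian populations that can be detected without a preferred coordinate system? If so, how many observations does this universality cost? We answer both questions.

### 1.1 Our Contributions

Let $\Delta_m^*(P)$ be the smallest error at the populations $P$ among rotation-invariant rules with $m$ observations per class. The rule may be tailored to $P$.

We introduce *data-projection QDA* (DP-QDA), which uses the length of the test point and its inner products with some training observations. Theorem 1 shows that its error is at most
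$$\Delta_m^*(P)+C\big(m/\sqrt n+n^{-1/6}\big)$$
for every $m$ and every $P$, where $C$ depends only on $J$.

Theorem 2 shows that no classifier improves the term $m/\sqrt n$. The worst-case price of not knowing the populations is therefore a squaring of the sample size. Theorem 3 determines the price in the spiked model up to a logarithmic factor. When the spikes are few, an oracle with $(1-o(1))n$ observations can be matched. Proposition 1 shows that RPE-QDA satisfies no inequality of this kind, however many projections it uses.

*Related work.* Cannings and Samworth (2017) bound the excess risk of a random projection ensemble in terms of the risks of its projected classifiers, and control the latter under a dimension reduction assumption. Palias and Kabán (2023) bound the Bayes error of projected QDA with known parameters.

Comparison with an oracle that knows the model up to a symmetry is an established idea. See Acharya et al. (2012) and Orlitsky and Suresh (2015) for discrete distributions, and Ledoit and Wolf (2012) for covariance estimation. Inner products with sampled observations were used as features by Balcan et al. (2006), under a margin condition. Our proofs use the range finder bound of Halko et al. (2011), Gaussian integration by parts as in Nourdin and Peccati (2012), and the compression idea of Ashtiani et al. (2020).

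### 1.2 Notations

1. The positive constants $c,C$ depend only on $J$ unless stated otherwise, and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.
2. $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable. Total variation distance is denoted by $\mathrm{TV}$.
3. For $\Sigma\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put $\tau_j(\Sigma)=(\sum_{i>j}\lambda_i^2)^{1/2}$. This is the Frobenius distance from $\Sigma$ to the matrices of rank at most $j$.

## 2 The Data Projection Approach for QDA

Let $P=(P_1,\dots,P_J)$, where $P_k=N_p(\mu_k,\Sigma_k)$ and $\Sigma_k$ is positive definite. We observe independent $X_{k,1},\dots,X_{k,n}\sim P_k$ for each $k$. The prior probabilities $\pi_k$ are given. A possibly randomized rule $\delta$ has misclassification probability
$$\Delta(\delta;P)=\sum_k\pi_k\,\mathbb P(\delta(Z)\ne k\mid Z\sim P_k),$$
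where the probability includes the training sample.

### 2.1 Construction of the Classifier

Split each class sample into three batches of size $N=\lfloor n/3\rfloor$. For an integer $\ell\ge1$, put
$$a=J\ell+36,\qquad d=J(4a+1).$$
Call $\ell$ *admissible* if $d^2\le N$. These numerical constants are chosen for convenience in the proofs.

For each admissible $\ell$ we define a rule $\delta_\ell$. If $p\le d$, it is ordinary sample QDA fitted to the second batch. Otherwise it is built in three steps.

1. *Projection.* Let $R$ be the $d\times p$ matrix whose rows are the first $4a+1$ observations of each class. Let $R_0$ consist of the first $\ell$ observations of each class. For a point $Z$, put
$$U=RZ,\qquad U_0=R_0Z,\qquad S=\|Z\|^2 .$$
Note that $U_0$ is a subvector of $U$.

2. *Fitting.* On the second batch of class $k$, compute the sample mean $\hat u_k$ and sample covariance $\hat V_k$ of $U$. Regress $S$ by least squares on all monomials in $U$ of degree at most two. Let $\hat q_k$ be the fitted polynomial and $\hat s_k^2$ the mean squared residual. This gives the working model
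$$U\sim N_d(\hat u_k,\hat V_k),\qquad S=\hat q_k(U)+\hat s_k\zeta, \tag{1}$$
with $\zeta$ an independent standard normal variable.

3. *Classification.* Let $\hat f_k$ be the marginal density of $(U_0,S)$ under (1). Assign $Z$ to a class maximizing $\pi_k\hat f_k(R_0Z,\|Z\|^2)$.

The classifier $\delta_n^{\rm DP}$ is the rule $\delta_\ell$ with the smallest prior-weighted error on the third batch. If no $\ell$ is admissible, it returns class 1.

**Computation.** The density $\hat f_k$ is a normal density for $U_0$, as in projected QDA, times a univariate conditional density for $S$. Given $U_0$, we can write $\hat q_k(U)=c_0+b^\top y+y^\top My$ with $y$ standard normal. The conditional characteristic function of $S$ is then
$$\det(I-2itM)^{-1/2}\exp\Big\{itc_0-\tfrac{t^2}{2}\,b^\top(I-2itM)^{-1}b-\tfrac{t^2}{2}\hat s_k^2\Big\}.$$
Apart from univariate Fourier inversions, the cost is linear in $p$ and polynomial in $n$.

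**Role of the two projections.** The pair $(U_0,S)$ contains everything that an invariant rule with $\ell$ observations per class can see of the test point. Its law, however, depends on the whole of $\Sigma_k$. The additional rows of $R$ serve to approximate this law by the model (1), which has only $O(\ell^2)$ parameters. The model need not be accurate for $(U,S)$, for instance when the eigenvalues decay geometrically. We prove that it is always accurate for $(U_0,S)$.

## 3 Theoretical Results

### 3.1 Setup and Benchmark

A rule is *invariant* if its decision probabilities are unchanged when one orthogonal matrix is applied to all training observations and the test point. Equivalently, they depend only on the Gram matrix of these points. Define
$$\Delta_m^*(P)=\inf\{\Delta(\delta;P):\ \delta\text{ is invariant and uses }m\text{ observations per class}\}.$$
The infimum is taken separately for each $P$, and it is nonincreasing in $m$.

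Invariant rules include RPE-QDA with Gaussian matrices, the Cannings–Samworth ensemble with Haar projections, ridge-regularized QDA, nearest neighbors, and kernel methods with radial or inner product kernels. The benchmark allows each of them ideal tuning. It also constrains non-invariant rules. Averaging over a Haar rotation shows that any rule with $m$ observations per class has error at least $\Delta_m^*(P)$ at some rotation of $P$.

Let $\mathcal B_m(P)$ be the Bayes error for classifying $Z$ from $(R_0Z,\|Z\|^2)$ when $P$ and $R_0$ are known, averaged over a matrix $R_0$ of $m$ observations per class. Given $R_0$, an invariant rule is a function of this pair. Hence
$$\mathcal B_\ell(P)\le\mathcal B_m(P)\le\Delta_m^*(P)\qquad(\ell\ge m). \tag{2}$$

For a family $\mathcal C$ of populations, the minimax regret is
$$\mathrm{Reg}_{n,m}(\mathcal C)=\inf_\delta\sup_{P\in\mathcal C}\{\Delta(\delta;P)-\Delta_m^*(P)\}.$$
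Here $\delta$ ranges over all rules with $n$ observations per class, invariant or not.

### 3.2 An Oracle Inequality and Perfect Classification

**Theorem 1.** *For all $n,m,p\ge1$, all priors and all Gaussian populations $P$,*
$$\Delta(\delta_n^{\rm DP};P)\le\mathcal B_m(P)+C\Big(\frac m{\sqrt n}+n^{-1/6}\Big)\le\Delta_m^*(P)+C\Big(\frac m{\sqrt n}+n^{-1/6}\Big).$$

**Corollary 1.**

*(a) Along any sequence of populations, if some invariant rules achieve perfect classification with $m$ observations per class, then so does DP-QDA whenever $n/m^2\to\infty$.*

*(b) Suppose that all eigenvalues of all $\Sigma_k$ lie in $[\kappa^{-1},\kappa]$, that $\|\mu_k\|^2\le\kappa p$, and that all pairwise KL divergences are at least $\nu_0p$. Then $\Delta(\delta_n^{\rm DP};P)\le C'(n^{-1/6}+p^{-1})$, where $C'$ depends only on $J,\kappa,\nu_0$.*

Part (b) gives perfect classification under (A3) for arbitrary bounded spectra, with no relation between $n$ and $p$.

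**Remark 1.** The quantity $\mathcal B_m$ measures the separation that a training sample can exploit. Perfect classification by invariant rules with $n$ observations requires $\mathcal B_n\to0$. DP-QDA, which is itself invariant, achieves it as soon as $\mathcal B_m\to0$ for some $m=o(\sqrt n)$.

### 3.3 Optimality

**Theorem 2.** *Let the priors be equal, let $n$ be sufficiently large, and let $n^{1/3}\le m\le n$.*

*(a) There is a finite family $\mathcal C$ of Gaussian populations, in a dimension $p\le m$, with $\mathrm{Reg}_{n,m}(\mathcal C)\ge c\min\{1,m/\sqrt n\}$.*

*(b) If $m/\sqrt n\to\infty$, there are such families with*
$$\max_{P\in\mathcal C}\Delta_m^*(P)\to0\qquad\text{and}\qquad\inf_\delta\max_{P\in\mathcal C}\Delta(\delta;P)\ge 1/J-o(1),$$
*where $\delta$ uses $n$ observations per class.*

*(c) If $J\ge3$, both statements hold with zero means and with all covariance eigenvalues in $[1/C,C]$.*

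Let $\mathcal G_p$ be the family of all Gaussian populations in $\mathbb R^p$. Theorems 1 and 2 give the main conclusion.

**Corollary 2.** *For equal priors, large $n$ and $m\ge n^{1/3}$,*
$$\sup_p\ \mathrm{Reg}_{n,m}(\mathcal G_p)\asymp\min\{1,m/\sqrt n\},$$
*and DP-QDA attains this rate. For an arbitrary sequence $m=m_n$, the left side tends to zero if and only if $m=o(\sqrt n)$.*

**Remark 2.** In the hard examples, order $p$ observations suffice to locate the unknown rotation. The oracle can then use all the entries of a covariance difference that it already knows. Any other classifier must estimate these entries, which takes order $p^2$ observations.

### 3.4 The Spiked Model

Let $\mathcal S_{p,r}$ be the family with arbitrary means and $\Sigma_k=\gamma_kI+L_k$, where $\gamma_k>0$, $L_k\succeq0$ and $\operatorname{rank}L_k\le r$. This is the structure in (A2), with no bound on the sizes of the spikes.

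**Theorem 3.** *For all $p,r\ge1$, all priors and $1\le m<n$,*
$$\mathrm{Reg}_{n,m}(\mathcal S_{p,r})\le C\,r\sqrt{\frac{\log n}{n-m}}.$$
*Conversely, suppose that the priors are equal, $n$ is large and $\min\{m,r\}\ge n^{1/3}$. Then, for all sufficiently large $p$,*
$$\mathrm{Reg}_{n,m}(\mathcal S_{p,r})\ge c\min\{1,\min\{m,r\}/\sqrt n\}.$$

For $m\le n/2$, Theorems 1 and 3 match this lower bound up to a factor $\sqrt{\log n}$. If $r^2\log n=o(n)$, the regret tends to zero for some $m=(1-o(1))n$, uniformly in $p$. The rule behind the upper bound uses $r$ and an exhaustive search. We do not claim that it is computationally efficient.

### 3.5 A Comparison with Existing Literature

The guarantees cited in the Introduction require sparsity, spectral conditions or a dimension reduction structure. To our knowledge, Theorem 1 is the first oracle inequality of this kind that holds uniformly over all Gaussian populations. By Corollary 1(a), every consistency theorem for an invariant Gaussian classifier transfers to DP-QDA, at the stated cost in sample size.

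Data-independent projections behave differently. For even $p$, consider
$$\mu_1=\mu_2=0,\qquad\Sigma_1=\mathrm{Diag}(2I_{p/2},I_{p/2}),\qquad\Sigma_2=\mathrm{Diag}(I_{p/2},2I_{p/2}). \tag{3}$$
Both KL divergences equal $p/8$. By Corollary 1(b), DP-QDA has error $O(n^{-1/6}+p^{-1})$.

**Proposition 1.** *Fix a projection dimension $d$ and a class sample size $n\ge d+7$. Under (3), sample RPE-QDA with Gaussian matrices has error tending to $1/2$ as $p\to\infty$. This holds for any number $B=B(p)\in\mathbb N\cup\{\infty\}$ of projections.*

The pair (3) is Example 3 of Deb et al. (2025) with its single spike removed. Half of its eigenvalues differ from the smallest one, so (A2) fails and there is no conflict with their theorem.

## 4 Discussion

One classifier can exploit every difference between Gaussian populations that is available to invariant methods. In the worst case this requires squaring the sample size. In the spiked model, the additional cost is governed by the square of the number of spikes. Neither cost depends on the dimension.

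Several questions remain. We do not know the exact regret for $m<n^{1/3}$, or the price of adaptation for exactly two well-conditioned classes. An efficient rule attaining Theorem 3 would be useful. Our results are theoretical, and the constants in Section 2.1 would need tuning before use on small samples.

## 5 Appendix

### 5.1 Preliminaries

Auxiliary notation is local to each proof. We use the following facts.

**(F1)** For polynomials of degree at most two in a Gaussian vector, all $L^s$ norms with $1\le s<\infty$ are equivalent, with constants independent of the dimension. In particular, $\mathbb Eh^4\le81(\mathbb Eh^2)^2$. This is Gaussian hypercontractivity.

**(F2)** Pinsker's inequality gives $\mathrm{TV}(N(0,I),N(b,I+A))\le C(\|b\|+\|A\|_F)$. Hence a normal law fitted by the sample mean and covariance of $N>d$ observations in $\mathbb R^d$ has expected total variation error at most $Cd/\sqrt N$.

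**(F3)** Choosing among $L$ fixed rules by their empirical errors on $N$ fresh observations per class adds at most $C\sqrt{\log(2L)/N}$ to the smallest error, in expectation. This follows from Hoeffding's inequality.

**(F4)** (Halko et al., 2011, Theorem 10.6.) Let $\Sigma\succeq0$ be $p\times p$, and let $\Omega$ be a $p\times2j$ standard Gaussian matrix with $2\le j\le p/2$. If $\Pi$ projects onto the range of $\Sigma\Omega$, then
$$\mathbb E\|(I-\Pi)\Sigma\|\le\Big(1+\sqrt{\tfrac j{j-1}}\Big)\lambda_{j+1}(\Sigma)+e\sqrt{2/j}\;\tau_j(\Sigma).$$

**(F5)** (Oliveira, 2016; Theorem 3.1 of the arXiv version.) Let $\psi_1,\dots,\psi_N\in\mathbb R^Q$ be i.i.d., with $\mathbb E\psi_1\psi_1^\top=I$ and $\mathbb E(v^\top\psi_1)^4\le \mathsf h^2\|v\|^4$ for all $v$. With probability at least $1-\epsilon$,
$$\lambda_{\min}\Big(N^{-1}\sum_i\psi_i\psi_i^\top\Big)\ge1-7\mathsf h\sqrt{\{Q+2\log(2/\epsilon)\}/N}.$$

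**(F6)** The group $SL_3(\mathbb Z)$ is generated by the six matrices $I+e_ie_j^\top$, $i\neq j$, and has Kazhdan's property (T); see Bekka et al. (2008). Thus, in every orthogonal representation without nonzero fixed vectors, every unit vector is moved by at least an absolute constant by one of these generators.

### 5.2 Proof of Theorem 1 and Corollary 1

The main step is a normal approximation that holds for every spectrum.

**Lemma 1.** *Let $g\sim N_p(0,I)$ and $S=c_0+\beta^\top g+g^\top\Sigma g$, with $\Sigma$ positive definite. Let $E_0\subset E\subsetneq\mathbb R^p$ be subspaces with orthogonal projections $\Pi_0,\Pi$. Put*
$$q=\mathbb E[S\mid\Pi g],\quad s=\|S-q\|_2,\quad\eta=\|(I-\Pi)\Sigma\|,\quad\tau=\tau_{\dim E_0+36}(\Sigma).$$
*If $\tau>0$ and $\zeta$ is an independent standard normal variable, then*
$$\mathrm{TV}\big((\Pi_0g,S),(\Pi_0g,q+s\zeta)\big)\le C\eta/\tau .$$

*Proof.* Write $g=(x,y,\xi)$ according to the decomposition $E_0\oplus(E\cap E_0^\perp)\oplus E^\perp$. Put $M=\Sigma_{\xi\xi}$ and $v=\beta_\xi+2\Sigma_{\xi x}x+2\Sigma_{\xi y}y$. The residual $\rho=S-q$ satisfies
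$$\rho=v^\top\xi+\xi^\top M\xi-\operatorname{tr}M,\qquad s^2=\mathbb E\|v\|^2+2\|M\|_F^2\ge\|\Sigma-\Pi\Sigma\Pi\|_F^2. \tag{4}$$

Let $\Gamma=(v+M\xi)^\top(v+2M\xi)$, so that $\mathbb E\Gamma=s^2$. Integration by parts in $\xi$ gives, for smooth Lipschitz $F$,
$$\mathbb E[\rho F(\rho)\mid x,y]=\mathbb E[\Gamma F'(\rho)\mid x,y]. \tag{5}$$
The two factors of $\Gamma$ are affine in $g$, with Jacobians of norm at most $2\eta$. Their mean squared lengths are at most $s^2$ and $2s^2$. The Gaussian Poincaré inequality therefore gives
$$\|\Gamma-s^2\|_2\le5\eta s. \tag{6}$$

*Case 1: $s\ge\tau/2$.* Solutions of the standard normal Stein equation for test functions with values in $[0,1]$ have derivative bounded by 2 (Nourdin and Peccati, 2012, Section 3.3). By (5), the conditional law of $\rho$ given $(x,y)$ is therefore within $2s^{-2}\,\mathbb E[|\Gamma-s^2|\mid x,y]$ of $N(0,s^2)$ in total variation. Averaging and using (6) gives the bound $10\eta/s\le20\eta/\tau$.

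*Case 2: $s<\tau/2$.* Now the residual may be far from normal. We show that the variables $y$ smooth out the difference.

By interlacing, the compression of $\Sigma$ to $E_0^\perp$ has $\tau_{36}\ge\tau$. By (4), it is within Frobenius distance $s$ of $\Sigma_{yy}\oplus0$. Hence $\tau_{36}(\Sigma_{yy})\ge\tau/2$, and in particular $y$ has more than 36 coordinates. Rotate $y$ so that $\Sigma_{yy}=\mathrm{Diag}(b_1,b_2,\dots)$ with $b_1\ge b_2\ge\dots>0$.

Let $S_t=q+\sqrt t\,\rho+\sqrt{1-t}\,s\zeta$. Let $F$ be smooth and compactly supported with $|F|\le1$, and let primes denote derivatives in its last argument. By (5) and integration by parts in $\zeta$,
$$\frac{d}{dt}\mathbb EF(x,S_t)=\tfrac12\,\mathbb E[F''(x,S_t)(\Gamma-s^2)]. \tag{7}$$

Fix $(x,\xi,\zeta,t)$. Since $\rho$ is affine in $y$, we have $S_t=\sum_ib_i(y_i+a_i)^2+\text{const}$ for some numbers $a_i$. We claim that every polynomial $h(y)$ of degree at most two satisfies
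$$|\mathbb E_y[F''(x,S_t)h]|\le C\|h\|_2/\tau^2, \tag{8}$$
where the norm is taken over $y$. Together, (6)–(8) bound the total variation distance by $C\eta s/\tau^2\le C\eta/\tau$, as required.

To prove (8), put $c_i=\min\{b_i,b_{36}\}$ and define
$$V_i=\frac{c_i^2}{b_i}(y_i+a_i),\qquad\partial=V\cdot\nabla_y,\qquad\chi=y\cdot V-\operatorname{div}V,$$
$$G=\partial S_t=2\sum_ic_i^2(y_i+a_i)^2,\qquad\omega^2=\mathbb E_yG\ge\tau^2/2.$$
Since $c_i^2/b_i\le c_i$, we have $\mathbb E_y\|V\|^2\le\omega^2$ and $\|\chi\|_2\le\omega$. The operator $\partial$ preserves polynomials of degree at most two. By (F1) and $\mathbb E_y\|\nabla h\|^2\le2\|h\|_2^2$,
$$\|\partial h\|_2\le C\omega\|h\|_2,\qquad\|G\|_2\le C\omega^2. \tag{9}$$

For $u>0$, put $z=1+4ub_{36}^2$. Then
$$\mathbb E_ye^{-uG}=\prod_i(1+4uc_i^2)^{-1/2}\exp\Big(-\frac{2uc_i^2a_i^2}{1+4uc_i^2}\Big)\le\min\{z^{-18},e^{-u\omega^2/z}\}.$$
The first bound uses the first 36 factors, and the second uses $\log(1+w)\ge w/(1+w)$. The minimum is at most $z^{-9}e^{-u\omega^2/(2z)}\le C(u\omega^2)^{-9}$, and it is also at most 1. Consequently
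$$\mathbb E_yG^{-8}=\frac1{7!}\int_0^\infty u^7\,\mathbb E_ye^{-uG}\,du\le C\omega^{-16}. \tag{10}$$

Define $\mathcal Th=\chi h/G-\partial(h/G)$. Two integrations by parts give
$$\mathbb E_y[F''(x,S_t)h]=\mathbb E_y[F(x,S_t)\,\mathcal T^2h].$$
No boundary term arises at the only zero $y=-a$ of $G$, because the singularities have order at most $\|y+a\|^{-8}$ and the dimension exceeds 36.

By the product rule, $\mathcal T^2h$ is a sum of boundedly many terms $H_j/G^j$ with $j\in\{2,3,4\}$. Each $H_j$ is a product of at most three polynomials of degree at most two, and (9) and (F1) give $\|H_j\|_2\le C\|h\|_2\,\omega^{2j-2}$. For example, $H_4$ is a multiple of $h(\partial G)^2$. The Cauchy–Schwarz inequality and (10) now give $\mathbb E_y|\mathcal T^2h|\le C\|h\|_2/\omega^2$. This proves (8). ∎

**Lemma 2.** *Suppose that $p>d$ and $\ell\le c\sqrt n$. Let $f_k$ be the density of $(U_0,S)$ under $Z\sim P_k$, given $R$. Then*
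$$\mathbb E\,\mathrm{TV}(\hat f_k,f_k)\le C(\ell^{-1/2}+\ell/\sqrt n).$$

*Proof.* Drop the index $k$ and write $Z=\mu+\Sigma^{1/2}g$. Let $E_0$ and $E$ be the ranges of $\Sigma^{1/2}R_0^\top$ and $\Sigma^{1/2}R^\top$. Almost surely they have dimensions $J\ell$ and $d$. Moreover, $U_0$ and $U$ are invertible affine functions of $\Pi_0g$ and $\Pi g$. Lemma 1 therefore applies to $S=\|Z\|^2$ with $\tau=\tau_a(\Sigma)>0$, and $q=q(U)$ is a quadratic polynomial.

*Approximation.* Take $4a$ orthonormal contrasts of the $4a+1$ rows of $R$ that come from class $k$. They show that $E$ contains the range of $\Sigma\Omega$ for a $p\times4a$ standard Gaussian matrix $\Omega$. Since $\lambda_{2a+1}(\Sigma)\le\tau/\sqrt a$, fact (F4) with $j=2a$ gives $\mathbb E\eta\le C\tau/\sqrt a$. The unknown scale $\tau$ cancels in Lemma 1, leaving
$$\mathbb E\,\mathrm{TV}\big((U_0,S),(U_0,q(U)+s\zeta)\big)\le C\ell^{-1/2}. \tag{11}$$

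*Estimation.* Condition on $R$. Let $\psi(U)\in\mathbb R^Q$, with $Q\le d^2$, be an orthonormal basis of the polynomials of degree at most two under the law of $U$. On the second batch, put
$$\rho_i=S_i-q(U_i),\qquad W=\frac1N\sum_i\psi(U_i)\psi(U_i)^\top,\qquad\bar v=\frac1N\sum_i\rho_i\psi(U_i).$$
By (F1) and (F5), $W\succeq I/2$ with probability at least $1-1/N$. Since $\mathbb E[\rho_i\mid U_i]=0$, (F1) also gives
$$\mathbb E\|\bar v\|^2\le81s^2Q/N,\qquad\mathbb E\Big|\frac1N\sum_i\rho_i^2-s^2\Big|\le9s^2/\sqrt N.$$
The least squares identities are
$$\|\hat q-q\|_2=\|W^{-1}\bar v\|,\qquad\hat s^2=\frac1N\sum_i\rho_i^2-\bar v^\top W^{-1}\bar v.$$

By (F2), the distance between the law of $(U,q(U)+s\zeta)$ and the fitted law (1) is at most
$$\mathrm{TV}\big(\text{law of }U,\ N_d(\hat u,\hat V)\big)+C\|\hat q-q\|_2/s+C|\hat s^2/s^2-1|.$$
Use this bound when $W\succeq I/2$, and the bound 1 otherwise. The expected distance is at most $Cd/\sqrt N$. Taking the marginal of $(U_0,S)$ cannot increase it. Adding (11) completes the proof. ∎

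*Proof of Theorem 1.* Take $\ell=\max\{m,\lceil n^{1/3}\rceil\}$. If $\ell>c\sqrt n$, the claim holds by enlarging $C$. Otherwise $\ell$ is admissible.

A rule that maximizes $\pi_k\hat f_k$ has error at most $4\sum_k\pi_k\mathrm{TV}(\hat f_k,f_k)$ above the Bayes error for the densities $f_k$. For $p>d$, Lemma 2 therefore gives
$$\Delta(\delta_\ell;P)\le\mathcal B_\ell(P)+C(\ell^{-1/2}+\ell/\sqrt n).$$
For $p\le d$, the same bound follows from (F2), because the Bayes error based on $Z$ is at most $\mathcal B_\ell(P)$. By (F3), selecting $\ell$ costs at most $C\sqrt{\log n/n}$. Now apply (2). ∎

*Proof of Corollary 1.* Part (a) is immediate. For (b), allow the constants to depend on $\kappa$ and $\nu_0$, and consider classes 1 and 2. Their KL divergence is at most $C(\|\mu_1-\mu_2\|^2+\|\Sigma_1-\Sigma_2\|_F^2)$.

From $m\ge2$ observations per class, form the invariant statistics
$$(\hat\mu_1-\hat\mu_2)^\top Z/p,\qquad Z^\top(\hat\Sigma_1-\hat\Sigma_2)Z/p.$$
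Conditioning on $Z$ shows that both have variance $O(1/m+1/p)$ under either class. Between the two classes, their means differ by
$$\|\mu_1-\mu_2\|^2/p\qquad\text{and}\qquad\|\Sigma_1-\Sigma_2\|_F^2/p+O(\|\mu_1-\mu_2\|/\sqrt p),$$
respectively. At least one of these gaps is bounded away from zero, and the oracle thresholds that statistic at the midpoint. Chebyshev's inequality and a union bound over pairs give $\Delta_m^*\le C(1/m+1/p)$. Take $m\asymp n^{1/3}$ in Theorem 1. ∎

### 5.3 Proof of Theorem 2

We will choose $p\asymp m$ with $p/m$ sufficiently small. In particular, $p\le n$ and $p$ is large.

Let $W$ be a symmetric $p\times p$ matrix with zero diagonal and independent random signs above the diagonal. Condition on $\|W\|\le K\sqrt p$, an event of probability at least $1/2$ for an absolute constant $K\geq1$. For $0<\varepsilon\le p^{1/8}$, put
$$A=\varepsilon W/p,\qquad Q_1=N_p(0,I),\qquad Q_2=N_p(0,I+A).$$
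Then $\|A\|_F^2=\varepsilon^2(1-1/p)$ and $\|A\|\le K\varepsilon/\sqrt p\le1/2$. The *advantage* of a test $\phi\in[0,1]$ is $\mathbb E_2\phi-\mathbb E_1\phi$, where the subscript gives the class of the test point.

**Lemma 3.** *Suppose that a test uses the test point, $n$ observations from $Q_2$, and further independent data whose law does not depend on $A$. Its advantage, averaged over $A$, is at most $C(\varepsilon^2\sqrt n/p+n^{-1/2})$.*

*Proof.* Let $D_j=\mathrm{KL}(\mathbb E_AQ_2^{\otimes j}\,\|\,Q_1^{\otimes j})$. By the chain rule, $D_{j+1}-D_j$ is the expected divergence from $Q_1$ of the conditional law of observation $j+1$ given the first $j$. These increments are nonnegative. By exchangeability and convexity they are nondecreasing. Thus $D_{n+1}-D_n\le D_{2n}/n$, and Pinsker's inequality bounds the advantage by $\sqrt{D_{2n}/(2n)}$.

Let $A'$ be an independent copy of $A$. Jensen's inequality and Gaussian integration, as in the second moment calculation of Cai and Ma (2013), give
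$$D_{2n}\le\log\mathbb E\det(I-AA')^{-n}.$$
Since $\|AA'\|\le1/4$,
$$-\log\det(I-AA')\le\operatorname{tr}(AA')+\|AA'\|_F^2\le\operatorname{tr}(AA')+K^2\varepsilon^4/p.$$
Removing the conditioning costs a factor of at most 4, and $\cosh u\le e^{u^2/2}$ then gives $\mathbb Ee^{n\operatorname{tr}(AA')}\le4e^{n^2\varepsilon^4/p^2}$. As $p\le n$, we obtain $D_{2n}/n\le C(n\varepsilon^4/p^2+1/n)$. ∎

Put $\eta=1/(16K)$. Call a matrix–vector pair $(T,e)$ *good* if
$$\|T\|\le3,\qquad\|e\|\le1,\qquad\min_\pm\|T\pm I\|_F\le\eta\sqrt p .$$

**Lemma 4.** *Let $g$ be the test point and let $g'\sim Q_1$ be independent of it. There are tests depending only on $A$, $Tg+e$ and $Tg'+e$ such that, for every good pair $(T,e)$:*

*(a) if $\varepsilon\le1$, the advantage is at least $c\varepsilon$;*

*(b) if $\varepsilon>1$, both error probabilities are at most $C\varepsilon^{-2}$.*

*In case (a), the advantage is at least $-C\varepsilon$ for every pair $(T,e)$.*

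*Proof.* Put
$$H=(Tg+e)^\top A(Tg+e)-(Tg'+e)^\top A(Tg'+e).$$
For a good pair, $\|T^\top AT-A\|_F\le4\|A\|\eta\sqrt p\le\varepsilon/4$. Hence
$$\mathbb E_1H=0,\qquad\mathbb E_2H=\operatorname{tr}(T^\top ATA)\ge\varepsilon^2/2,$$
and both variances are at most $C\varepsilon^2$. Thresholding $H$ at $\varepsilon^2/4$ proves (b).

For (a), note that $\chi^2(Q_2\|Q_1)=\det(I-A^2)^{-1/2}-1\le C\varepsilon^2$. This already gives the last assertion. Let $H_L$ be $H/\varepsilon$ clipped to $[-L,L]$. By (F1), $\mathbb E_1(H/\varepsilon-H_L)^2\le C/L^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E_2H_L-\mathbb E_1H_L\ge\varepsilon/2-C\varepsilon/L.$$
Take $L$ to be a large constant and $\phi=1/2+H_L/(2L)$. ∎

*Proof of Theorem 2.* In both constructions below, $P_1$ and $P_2$ are the images of $Q_1$ and $Q_2$ under one invertible affine map that does not depend on $A$. We show that an invariant rule can transform the image of $g$ into $Tg+e$, where $(T,e)$ is good with probability $1-o(1)$. This uses $m-1$ observations per class. The remaining observation of class 1 supplies $g'$.

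*Step 1: construction for $J\ge2$.* Put $h=100p$ and $t=h^{p+2}$. Use the map $g\mapsto D(\nu+g)$, where
$$D=\mathrm{Diag}(t^{-1},\dots,t^{-p}),\qquad\nu=(h,h^2,\dots,h^p)^\top.$$
The sample mean and covariance of class 1 are $\bar X=D(\nu+\bar g)$ and $D\hat CD$, where $\bar g$ and $\hat C$ come from a standard normal sample.

Let $(\hat\lambda_i,\hat v_i)$ be the eigenpairs of $D\hat CD$ in decreasing order, with signs chosen so that $\hat v_i^\top\bar X>0$. The coordinates $\hat\lambda_i^{-1/2}\hat v_i^\top(z-\bar X)$ of a point $z$ are invariant. For $z=D(\nu+g)$ they form the vector $T(g-\bar g)$, where $T$ has rows $\hat\lambda_i^{-1/2}\hat v_i^\top D$. Note that $T\hat CT^\top=I$.

Put $\eta'=\eta^2/7$. If $p/m$ is small enough, then with probability $1-o(1)$ we have $\|\bar g\|\le1/2$, and all singular values of $\hat C^{-1/2}$ lie in $[1-\eta',1+\eta']$. These are also the singular values of $T$.

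On this event $\hat\lambda_i\ge t^{-2i}/4$, so $|T_{ij}|\le2/t$ for $j>i$. The lower triangular part of $T$ therefore has smallest singular value at least $1-2\eta'$. Its eigenvalues are the $T_{ii}$, so $|T_{ii}|\ge1-2\eta'$.

The $i$th coordinate of $T(\nu+\bar g)$ is positive by our choice of signs. It differs from $T_{ii}h^i$ by at most $2ph^{i-1}+2ph^p/t+1<h^i/2$. Thus $T_{ii}>0$, and
$$\|T-I\|_F^2=\|T\|_F^2-2\operatorname{tr}T+p\le7\eta'p=\eta^2p.$$
So $(T,-T\bar g)$ is good.

For $k\ge3$, take $P_k=N_p(0,L_kI)$. Choose the scalars $L_k$ to grow so quickly that $\|Z\|$ distinguishes these classes from one another, and from classes 1 and 2, with error $O(1/p)$.

*Step 2: well-conditioned construction for $J\ge3$.* We use the standard construction of matrix expanders from group representations; compare Harrow (2008).

For a prime $u$, the group $SL_3(\mathbb Z)$ acts doubly transitively on the projective plane over $\mathbb F_u$. Let $O_1,\dots,O_6$ represent its generators on the functions of mean zero, a space of dimension $b=u^2+u$. By double transitivity, only scalar matrices commute with all the $O_j$. Applying (F6) to conjugation on traceless matrices gives
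$$\Big\|M-\frac{\operatorname{tr}M}{b}I\Big\|_F\le C\max_j\|MO_j-O_jM\|_F\qquad(M\in\mathbb R^{b\times b}). \tag{12}$$

Take $p=8b$. Bertrand's postulate allows $p\asymp m$ with $p/m$ small. Let $\Lambda=\mathrm{Diag}(I_b,2I_b,\dots,8I_b)$. Let $B$ be the symmetric block matrix with $B_{8j}=I_b$ for $j\le7$ and $B_{j7}=O_j$ for $j\le6$, all blocks not determined by these being zero. Then $\|B\|\le7$. For every $p\times p$ matrix $M$,
$$\min_{\alpha\in\mathbb R}\|M-\alpha I\|_F\le C\big(\|M\Lambda-\Lambda M\|_F+\|MB-BM\|_F\big). \tag{13}$$
Indeed, the first commutator controls the off-diagonal blocks of $M$. After removing them, the second controls $M_{88}-M_{jj}$ and $M_{jj}O_j-O_jM_{77}$. Now apply (12) to $M_{88}$.

Take zero means and
$$\Sigma_1=\Lambda,\quad\Sigma_2=\Lambda^{1/2}(I+A)\Lambda^{1/2},\quad\Sigma_3=100(8I+B),\quad\Sigma_k=100^kI\ \ (k\ge4).$$
Again $\|Z\|$ identifies the classes $k\ge3$ with error $O(1/p)$.

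Let $\hat O$ minimize $\sum_{k\in\{1,3\}}\|\hat\Sigma_k-O\Sigma_kO^\top\|_F$ over orthogonal $O$, where $\hat\Sigma_k$ is the sample covariance. With probability $1-o(1)$, the value at $O=I$ is at most $Cp/\sqrt m$. The triangle inequality and (13) then place every minimizer within Frobenius distance $Cp/\sqrt m$ of a scalar matrix. Since $\hat O$ is orthogonal, it follows that $\min_\pm\|\hat O\pm I\|_F\le Cp/\sqrt m$.

The map $z\mapsto\Lambda^{-1/2}\hat O^\top z$ gives $T=\Lambda^{-1/2}\hat O^\top\Lambda^{1/2}$ and $e=0$. This pair is good when $p/m$ is small. Applying an independent Haar rotation to all the data beforehand makes the procedure invariant, however ties between minimizers are broken.

*Step 3: conclusion.* Let $\mathcal C$ be the finite family obtained by varying $A$. Lemma 3, applied to the test $\mathbf 1\{\delta=2\}$, shows that every rule with $n$ observations per class satisfies
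$$\max_{P\in\mathcal C}\Delta(\delta;P)\ge1/J-C(\varepsilon^2\sqrt n/p+n^{-1/2}).$$
The oracle knows $A$. For $\varepsilon\le1$, Lemma 4(a) gives $\Delta_m^*(P)\le1/J-c\varepsilon+O(1/p)$ throughout $\mathcal C$.

Take $\varepsilon=c_1\min\{1,p/\sqrt n\}$ with $c_1$ small. Since $p\asymp m\ge n^{1/3}$, both $1/p$ and $n^{-1/2}$ are $o(\varepsilon)$. This proves (a). For (b), take $\varepsilon=(p/\sqrt n)^{1/8}\to\infty$ and use Lemma 4(b). Step 2 gives (c). ∎

### 5.4 Proof of Theorem 3

Up to rotation, the spiked model has $O(r^2)$ parameters. They are unbounded, and the precision needed depends on $p$. The next lemma removes both difficulties by encoding the parameters relative to a small pilot sample. Put $\bar r=J(r+1)$.

**Lemma 5.** *Suppose that $P\in\mathcal S_{p,r}$, $p\ge10\bar r$ and $m,\bar r\le n$. From $r+2$ observations per class, one can construct a list of at most $n^{Cr^2}$ members of $\mathcal S_{p,r}$ with the following property. With probability at least $1-C/n$, some listed $P'$ gives a law for the Gram matrix of $m$ new observations per class and a test point that is within total variation distance $C/n$ of its law under $P$, whatever the class of the test point.*

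*Proof.* Call a quantity *polynomial* if its norm is at most $n^C$. A polynomial real number can be guessed to accuracy $n^{-K}$ by listing $n^{C+K}$ grid points. We guess $O(r^2)$ numbers and discard guesses for which the operations below are undefined. The exponents in all polynomial bounds are independent of $K$, which is chosen last. An error is *negligible* if increasing $K$ makes it smaller than any prescribed power of $1/n$.

An observation of class $k$ has the form $F_ka+\sqrt{\gamma_k}\,\xi$. Here $F_k$ is $p\times(r+1)$, $a=(1,g^\top)^\top$, and $g\in\mathbb R^r$ and $\xi\in\mathbb R^p$ are independent standard normal vectors. Let $\Pi$ project onto a fixed $\bar r$-dimensional space containing the columns of all the $F_k$. The polynomial bounds below hold together with probability at least $1-C/n$.

*Step 1: noise levels.* Let $p\hat\gamma_k$ be the smallest eigenvalue of the Gram matrix of the $r+2$ pilot observations of class $k$, and let $\Xi$ be their noise matrix. The signal matrix has a nontrivial kernel, so
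$$\lambda_{\min}(\Xi^\top(I-\Pi)\Xi)\le p\hat\gamma_k/\gamma_k\le\lambda_{\max}(\Xi^\top\Xi).$$
By Chebyshev's inequality, both Wishart matrices are within $n^C\sqrt p$ of $pI$. The first has polynomial inverse, because the trace of its inverse has mean at most 1. Considering $p\ge4n^{2C}$ and $p<4n^{2C}$ separately, we see that $\hat\gamma_k/\gamma_k$ and $\sqrt p(\gamma_k/\hat\gamma_k-1)$ are polynomial.

We can therefore guess $\gamma_k'$ such that $\sigma_k^2=\gamma_k/\gamma_k'$ makes $\sqrt p(\sigma_k^2-1)$ negligible. Put $G_k=F_k/\sqrt{\gamma_k'}$.

*Step 2: latent variables.* After division by $\sqrt{\gamma_k'}$, the first $r+1$ pilot observations form the matrix $G_kA_k+\sigma_k\Xi_k$. The square matrix $A_k$ has a first row of ones and standard normal entries elsewhere.

Both $A_k$ and $A_k^{-1}$ are polynomial. For the inverse, $\|A_k^{-1}\|_F^2$ is the sum of the inverse squared distances from each row to the span of the others, and each such distance has bounded density near zero.

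Guess $\tilde A_k$ with the same first row as $A_k$ and negligible error. Multiplying on the right by $\tilde A_k^{-1}$ gives
$$Y_k=G_k'+\Xi_k',\qquad G_k'=G_kA_k\tilde A_k^{-1},\qquad\Xi_k'=\sigma_k\Xi_k\tilde A_k^{-1}.$$
The matrix $A_k\tilde A_k^{-1}$ has first row $(1,0,\dots,0)$ and differs negligibly from $I$. By (F2), the laws of $G_k'a$ and $G_ka$ are negligibly far apart in total variation, whatever the size of $G_k$.

*Step 3: pilot noise.* Concatenate the classes to obtain $p\times\bar r$ matrices $Y=G'+\Xi'$. With $\tilde A=\mathrm{Diag}(\tilde A_1,\dots,\tilde A_J)$,
$$Y^\top Y=(G'+\Pi\Xi')^\top(G'+\Pi\Xi')+\tilde A^{-\top}W\tilde A^{-1}.$$
Here $W$ is a Wishart matrix with $p-\bar r$ degrees of freedom, rescaled by the $\sigma_k$. The matrix $(W-pI)/\sqrt p$ is polynomial. Guess it from below in the positive semidefinite order, and subtract the corresponding term. This produces
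$$M=(G'+\Pi\Xi')^\top(G'+\Pi\Xi')+E,$$
where $E\succeq0$ and $\|E\|/\sqrt p$ is negligible.

Use coordinates in the range of $\Pi$. Matrices with equal Gram matrices differ by an orthogonal map, so some orthogonal $2\bar r\times2\bar r$ matrix $O$ satisfies
$$\begin{pmatrix}M^{1/2}\\0\end{pmatrix}=O\begin{pmatrix}G'\\E^{1/2}\end{pmatrix}+O\begin{pmatrix}\Pi\Xi'\\0\end{pmatrix}.$$
The last term has $O(r^2)$ polynomial entries. Guess it, subtract it from the left side, and pad the result with zeros to obtain a $p\times\bar r$ matrix $\hat G$. The listed population $P_k'$ is the law of $\sqrt{\gamma_k'}(\hat G_ka+\xi)$, where $\hat G_k$ is the $k$th block of columns.

*Step 4: comparison of Gram laws.* Let $N_0=Jm+1$, and divide each observation by its $\sqrt{\gamma_k'}$. The rotation $O$ does not affect the Gram law. By (F2), the last rounding error, the replacement of $G_k$ by $G_k'$, and the replacement of $\sigma_k$ by 1 all have negligible effect on $N_0$ observations. It remains to show that the extra loadings $E^{1/2}$ can be removed.

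Put $\nu=p-2\bar r$. If $\nu<2N_0+8$, then $p$ is polynomial and $E^{1/2}$ is itself negligible. Otherwise, couple the models with and without $E^{1/2}$ through the same $a$ and $\xi$. Their Gram matrices differ by a matrix $\Theta$ with
$$\mathbb E\|\Theta\|_F\le n^C(\|E\|+\|E\|^{1/2}).$$
The last $\nu$ coordinates add to both Gram matrices an independent $N_0\times N_0$ Wishart matrix $V$ with $\nu$ degrees of freedom. Its density, extended by zero, is continuously differentiable. Its logarithmic derivative in the direction $\Theta$ is $\frac12\operatorname{tr}[\Theta\{(\nu-N_0-1)V^{-1}-I\}]$. For fixed $\Theta$, therefore,
$$\mathrm{TV}(V,V+\Theta)\le\|\Theta\|_F\,\mathbb E\big[\|V^{-1}\|\,\|V-(\nu-N_0-1)I\|_F\big]\le n^C\|\Theta\|_F/\sqrt\nu.$$
The last step uses $\mathbb E(\operatorname{tr}V^{-1})^2\le CN_0^2/\nu^2$ and $\mathbb E\|V-\nu I\|_F^2\le2N_0^2\nu$. Since $\nu\asymp p$, the average of this bound over $\Theta$ is negligible. ∎

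*Proof of Theorem 3.* For the upper bound we may assume $r^2\log n\le c(n-m)$, since the claim is otherwise trivial. If $p<10\bar r$, ordinary QDA suffices by (F2).

Otherwise split each class into $r+2$ pilot observations, $m$ training observations and at least $(n-m)/2$ validation observations. For each $P'$ in the list of Lemma 5, take the Bayes rule under $P'$ based on the Gram matrix of the training observations and the test point. When the conclusion of Lemma 5 holds, one of these rules has error at most $\Delta_m^*(P)+C/n$ under $P$. This rule is determined by the pilot sample, independently of the training observations. Selection on the validation sample costs at most $Cr\sqrt{\log n/(n-m)}$, by (F3).

For the lower bound, apply Theorem 2(a) with $m'=\min\{m,r\}$. It gives a finite family of populations $P^0$, with parameters $(\mu_k^0,\Sigma_k^0)$, in a dimension $p_0\le r$. Put $\theta=p^{3/4}$ and define $P$ by
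$$\mu_k=(\sqrt\theta\,\mu_k^0,\,0),\qquad\Sigma_k=\mathrm{Diag}(\theta\Sigma_k^0,I_{p-p_0}).$$
For large $p$, these populations belong to $\mathcal S_{p,r}$. They also satisfy (A1) and (A2) as $p\to\infty$. The added coordinates are independent noise, so any rule for $P$ can be simulated by a randomized rule for $P^0$.

Let $G$ be the Gram matrix of $m'$ observations per class and a test point under $P$. Then $\{G-(p-p_0)I\}/\theta$ converges in law to the corresponding Gram matrix under $P^0$. The decision probabilities of any rule can be approximated in $L^1$ by continuous functions from the symmetric matrices to the probability simplex. Hence
$$\limsup_{p\to\infty}\Delta_m^*(P)\le\Delta_{m'}^*(P^0).$$
The family is finite, so the lower bound of Theorem 2(a) carries over. ∎

### 5.5 Proof of Proposition 1

Let $G$ be the Gram matrix of the $2n+1$ observations, divided by $3p/2$. Under either class of $Z$, the central limit theorem shows that $\sqrt p(G-I)$ converges to a centered, nondegenerate Gaussian symmetric matrix.

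The sample QDA discriminant $\psi$ is unchanged when all projected observations are rescaled by a common factor. Given the data, we may therefore regard each projected sample as a $d\times(2n+1)$ matrix with independent $N(0,G)$ rows. Let $\Psi(G)$ be the conditional mean of $\psi$. This is the RPE-QDA discriminant for $B=\infty$.

At $G=I$, the Mahalanobis terms in $\psi$ are multiples of $F_{d,n-d}$ variables, so $\mathbb E|\psi|^3<\infty$. For $G$ near $I$, the $N(0,G)$ density and its derivatives in $G$ are dominated by multiples of the $N(0,2I)$ density. By scale invariance, the mean and variance of $\psi$ are therefore smooth near $I$, and its third absolute moment is bounded there. At $G=I$, exchanging the two samples changes the sign of $\psi$. So its law is symmetric, and it is also continuous. In particular, $\Psi(I)=0$.

Let $v$ be the indicator vector of the class 1 sample together with the test point. Passing from $I$ to $I+tvv^\top$ adds one common $N_d(0,tI)$ vector to these projected points. Only the Mahalanobis distance to class 2 changes, and its expectation grows by a positive multiple of $t$. Thus $\nabla\Psi(I)\ne0$. It follows that $\sqrt p\,\Psi(G)$ has a centered, nondegenerate normal limit under either class.

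By passing to subsequences, assume that $B$ is a finite constant or tends to infinity. In the first case, the ensemble discriminant converges in law to a continuous symmetric distribution. In the second, it equals $p^{-1/2}T_p+B^{-1/2}T_p'$, where $T_p=\sqrt p\,\Psi(G)$ and the second term is absent when $B=\infty$. By the Berry–Esseen theorem conditional on the data, $(T_p,T_p')$ converges to a pair of independent, centered, nondegenerate normal variables. In every case, the probability of a positive discriminant tends to $1/2$ under both classes. ∎

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S., and Suresh, A. T. (2012). Competitive classification and closeness testing. *Proceedings of COLT*.

Aoshima, M. and Yata, K. (2019a). High-dimensional quadratic classifiers in non-sparse settings. *Methodology and Computing in Applied Probability*, 21.

Aoshima, M. and Yata, K. (2019b). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Annals of the Institute of Statistical Mathematics*, 71.

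Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 67.

Balcan, M.-F., Blum, A., and Vempala, S. (2006). Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65.

Bekka, B., de la Harpe, P., and Valette, A. (2008). *Kazhdan's Property (T)*. Cambridge University Press.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19.

Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics*, 49.

Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. *Journal of the Royal Statistical Society, Series B*, 79.

Deb, A., Mukhopadhyay, M., and Dutta, S. (2025). Ultrahigh-dimensional quadratic discriminant analysis using random projections. arXiv:2505.23324.

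Halko, N., Martinsson, P. G., and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53.

Harrow, A. W. (2008). Quantum expanders from any classical Cayley graph expander. *Quantum Information and Computation*, 8.

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Annals of Statistics*, 40.

Li, Q. and Shao, J. (2015). Sparse quadratic discriminant analysis for high dimensional data. *Statistica Sinica*, 25.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166. arXiv:1312.2903.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: Why is Good–Turing good. *Advances in Neural Information Processing Systems*, 28.

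Palias, E. and Kabán, A. (2023). The effect of intrinsic dimension on the Bayes-error of projected quadratic discriminant classification. *Statistics and Computing*, 33.

Wang, W., Wu, J., and Yao, Z. (2021). High dimensional quadratic discriminant analysis: Optimality and phase transitions. arXiv:2108.10802.
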